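# Floating-point roundoff error and entropy contraction of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Markov chain Monte Carlo algorithms on $\mathbf R^d$ stay geometrically ergodic under all sufficiently small relative roundoff errors. Suppose that the negative log-density of the target grows regularly like a power of $|x|$, and that the moves of the chain have a density obeying mild upper and lower bounds and a continuity condition at infinity. We prove that the chain is robust in this sense if and only if, in exact arithmetic, it contracts relative entropy at a geometric rate. Even without the continuity condition, the sufficient drift condition of Breyer, Roberts, and Rosenthal (2001) is necessary. We also give a necessary and sufficient drift criterion for entropy contraction, for ergodic chains on general state spaces which satisfy a smoothing condition. Finally, when the log-density has bounded Hessian, we show that robustness is equivalent to a logarithmic Sobolev inequality for two families: Langevin and Hamiltonian algorithms with short integration time and acceptance probability bounded below, and deterministic-scan Gibbs samplers with strongly log-concave conditionals.

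## 1. Introduction.

Markov chain Monte Carlo algorithms are analysed in exact arithmetic but run in floating-point arithmetic. Some of them keep their geometric rate of convergence when this happens, and others lose it however many digits are used. This paper identifies, for a large class of algorithms, the property of the exact chain which decides between the two cases.

A Markov kernel $P$ is *geometrically ergodic* if it has a stationary distribution $\pi$ such that

$$\|P^n(x,\cdot)-\pi\|\le M(x)\rho^n\qquad\text{for all } x \text{ and } n, \tag{1}$$

where $\rho<1$, $M$ is finite, and $\|\cdot\|$ denotes total variation distance. Roberts, Rosenthal, and Schwartz (1998) modelled a computer implementation by applying a measurable map $h$ after every step. This gives the kernel

$$P_h(x,A)=P(x,h^{-1}(A)). \tag{2}$$

They studied bounded errors. Breyer, Roberts, and Rosenthal (2001) observed that floating-point arithmetic calls instead for

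$$|h(x)-x|\le\delta|x|,\qquad x\in\mathbf R^d, \tag{3}$$

where we take $|\cdot|$ to be the Euclidean norm. We call such an $h$ a *$\delta$-roundoff*. We call $P$ *robust* if, for some $\delta>0$, the kernel $P_h$ is geometrically ergodic for every $\delta$-roundoff $h$.

The sufficient condition of Breyer et al. (2001) is, apart from a small-set requirement, a drift condition

$$PV\le\lambda V+b,\qquad V\ge1,\quad\lambda<1,\quad b<\infty, \tag{4}$$

in which $V$ is insensitive to relative errors:

$$|\nabla\log V(x)|\le K/(1+|x|). \tag{5}$$

They also showed that random walk Metropolis fails to be robust even for a Gaussian target. Perturbation theory has since been developed much further; see Ferré, Hervé, and Ledoux (2013), Rudolf and Schweizer (2018), Negrea and Rosenthal (2021), and the survey of Rudolf, Smith, and Quiroz (2024). Those results give sufficient conditions. They take as given that the perturbed kernel is close to $P$ in a suitable norm or metric, and often that it satisfies a drift condition itself.

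Let $H(\mu|\pi)=\int\log(d\mu/d\pi)\,d\mu$ denote relative entropy, taken to be infinite unless $\mu\ll\pi$. Say that $P$ *contracts entropy* if, for some $n$,

$$H(\mu P^n|\pi)\le\tfrac12H(\mu|\pi)\qquad\text{for all probability measures }\mu. \tag{6}$$

Since $P$ never increases relative entropy, this is the same as a bound $H(\mu P^n|\pi)\le C\rho^nH(\mu|\pi)$ with $\rho<1$. For reversible chains, geometric ergodicity from almost every point is equivalent to contraction in $L^2(\pi)$ (Roberts and Rosenthal, 1997). Our main result, Theorem 9, is that **robustness is equivalent to contraction of entropy**. It does not need reversibility. It assumes that $-\log\pi$ has regular power growth, that the moves of the chain have a suitably bounded density, and that their law is continuous at infinity.

There are two ingredients. The first (Theorem 6) is that, under the same growth and density assumptions, every robust chain has a drift function satisfying (5). The second (Theorem 7) holds for ergodic chains on a general state space, subject to a smoothing condition. It characterises entropy contraction by the existence of a sufficiently large drift function with an exponential moment.

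The closest precedents for Theorem 7 concern symmetric diffusions. For these, Cattiaux, Guillin, and Wu (2010) and Cattiaux and Guillin (2017) relate Lyapunov conditions to the logarithmic Sobolev inequality, using Dirichlet forms. In discrete time, entropy contraction follows from hypercontractivity (see Salez, 2026), but a chain which rejects moves on a continuous state space is not hypercontractive. Explicit contraction rates are known for particular algorithms, such as the proximal sampler (Chen, Chewi, Salim, and Wibisono, 2022) and Gibbs and hit-and-run samplers with strongly log-concave targets (Ascolani, Lavenant, and Zanella, 2024). We know of no earlier result linking entropy contraction to roundoff error.

Section 2 lists our assumptions. Sections 3 and 4 prove the two ingredients, and Section 5 combines them. Examples follow in Section 6. Section 7 treats Langevin, Hamiltonian, and Gibbs samplers for log-densities with bounded Hessian. Under the conditions stated there, robustness turns out to be a property of the target alone, and its failure is already visible with ordinary rounding to nearest, in suitable coordinates.

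**Remark.** As in Breyer et al. (2001), the exponent range of the computer is taken to be unlimited, and we do not estimate the change in the stationary distribution. Apart from Proposition 10, our results are qualitative.

## 2. Assumptions on the target and the chain.

Write $\langle x\rangle=1+|x|$, and let $B(x,r)$ be the open ball. The letters $c$ and $C$ denote positive constants which may change from line to line. Bounds on gradients of locally Lipschitz functions are meant almost everywhere.

The target has density $\pi(x)\propto e^{-U(x)}$ on $\mathbf R^d$. Our growth assumption is as follows.

**(T)** The function $U\ge1$ is locally Lipschitz, and for some $\alpha>0$,
$$c\langle x\rangle^\alpha\le U(x)\le C\langle x\rangle^\alpha,\qquad|\nabla U(x)|\le C\langle x\rangle^{\alpha-1}.$$

No convexity is assumed. Except in Section 4, $P$ is a kernel with stationary distribution $\pi$, of the form

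$$P(x,dy)=p(x,y)\,dy+(1-a(x))\,\delta_x(dy),\qquad a(x)=\int p(x,y)\,dy.$$

Let $Q(x,dy)=p(x,y)\,dy/a(x)$ be the law of the next state given that the chain moves. We shall use three conditions.

**(A1)** The function $p$ is bounded away from zero on bounded sets.

**(A2)** For some $\kappa\ge0$, we have $p(x,y)\le C\langle x\rangle^\kappa\langle y\rangle^\kappa\,\pi(y)/\pi(x)$ whenever $|x-y|\ge1$.

**(A3)** We have $\inf_x a(x)>0$. Moreover, if $|x_k|\to\infty$ and $|x_k-x_k'|/|x_k|\to0$, then there are couplings $Y_k\sim Q(x_k,\cdot)$, $Y_k'\sim Q(x_k',\cdot)$ with $|Y_k-Y_k'|/|x_k|\to0$ in probability.

Under detailed balance, (A2) holds as soon as $p$ is bounded. The first part of (A3) holds for every geometrically ergodic chain (cf. Roberts and Tweedie, 1996), since (1) gives $(1-a(x))^n\le M(x)\rho^n$ and hence $a\ge1-\rho$. The conditions are checked for standard algorithms in Sections 6 and 7.

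We need two classical facts about a general Markov kernel $\widetilde P$.

*Harris's theorem* (Hairer and Mattingly, 2011). Suppose $\widetilde P$ satisfies (4) with $V$ finite. Suppose also that $\widetilde P(x,\cdot)\ge\epsilon\nu$ on $\{V\le r\}$, for some $r>2b/(1-\lambda)$, $\epsilon>0$, and probability measure $\nu$. Then $\widetilde P$ satisfies (1) with $M=CV$, where $C$ and $\rho$ depend only on $\lambda,b,r,\epsilon$.

*Its converse* (Roberts and Rosenthal, 1997, Proposition 2.1; Meyn and Tweedie, 2009, Theorem 15.0.1). If $\widetilde P$ is geometrically ergodic with stationary distribution $\widetilde\pi$, then

$$\widetilde PV\le\lambda V+b\mathbf 1_D,\qquad \widetilde P^{n_0}(x,\cdot)\ge\epsilon\nu\quad(x\in D), \tag{7}$$

for some $\widetilde\pi$-a.e. finite $V\ge1$, set $D$, probability measure $\nu$, and constants $\lambda<1$, $b<\infty$, $n_0\ge1$, $\epsilon>0$.

We shall also use the Donsker–Varadhan inequality: for $f$ bounded below,

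$$\mu(f)\le H(\mu|\pi)+\log\pi(e^f). \tag{8}$$

Our first lemma says that the chain does not climb by any fixed fraction of its height.

**Lemma 1.** Assume (T) and (A2). For every $\epsilon>0$ there is $C_\epsilon<\infty$ such that
$$\int(U(y)-U(x))^+P(x,dy)\le\epsilon U(x)+C_\epsilon,\qquad x\in\mathbf R^d.$$

**Proof.** Take $\epsilon<1$. The points $y$ with $|y-x|<1$ contribute at most $CU(x)/\langle x\rangle\le\epsilon U(x)+C_\epsilon$. Those with $U(y)\le(1+\epsilon)U(x)$ contribute at most $\epsilon U(x)$. All other points satisfy $\langle x\rangle\le C\langle y\rangle$ and $U(x)-U(y)\le-\epsilon U(y)/2$. By (A2), they contribute at most
$$C\int U(y)\langle y\rangle^{2\kappa}e^{-\epsilon U(y)/2}\,dy<\infty.$$
Now replace $\epsilon$ by $\epsilon/2$. ∎

## 3. Necessity of a drift function satisfying (5).

We begin with the mechanism by which rounding destroys geometric ergodicity.

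**Lemma 2.** Assume (A1), and let $h$ be measurable. Let $F_k$ be nonempty finite sets such that $h^{-1}(\{z\})$ has positive Lebesgue measure for each $z\in F_k$. If
$$\min_{z\in F_k}|z|\to\infty\qquad\text{and}\qquad r_k:=\min_{z\in F_k}P_h(z,F_k)\to1,$$
then $P_h$ is not geometrically ergodic.

**Proof.** Otherwise (7) holds for $\widetilde P=P_h$. By (A1), $P_h(x,\{z\})>0$ for all $x$ and all $z\in F_k$. Each such $z$ therefore has positive stationary mass, so $V$ is finite on $F_k$.

Let $z_k$ minimise $V$ over $F_k$. Then $P_hV(z_k)\ge r_kV(z_k)$, so $z_k\in D$ as soon as $r_k>\lambda$. It follows that
$$\epsilon\,\nu(F_k^c)\le P_h^{n_0}(z_k,F_k^c)\le1-r_k^{n_0}\to0.$$
This is impossible, since $\nu(F_k^c)\to1$. ∎

Let $\mathcal F_R$ be the set of functions $f:\mathbf R^d\to[0,1]$ with Lipschitz constant at most $1/R$. Consider the following *escape property*.

**(E)** For every $A>1$ there is $\gamma>0$ such that, for all large $R$, some $f\in\mathcal F_R$ satisfies
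$$Pf(x)\le f(x)-\gamma\qquad\text{whenever } R/A\le|x|\le AR.$$

If (E) fails, then the chain, viewed from far away, has a stationary distribution which avoids the origin. This duality is analogous to that between Lipschitz Lyapunov functions and recurrence in deterministic dynamics (Fathi and Pageault, 2015). The rescaling is the one used for fluid limits (Fort, Meyn, Moulines, and Priouret, 2008), except that time is not speeded up.

**Lemma 3.** Suppose (E) fails. Then there are $R_k\to\infty$, probability measures $\mu_k$, and a probability measure $\mu$ with compact support $S\not\ni0$, with the following property. If $X_0\sim\mu_k$ and $X_1\sim\mu_kP$, then $X_0/R_k$ and $X_1/R_k$ both converge in law to $\mu$ as $k\to\infty$.

**Proof.** There are $A>1$ and $R_k\to\infty$ such that
$$\sup_{f\in\mathcal F_{R_k}}\ \inf_\nu\ \nu(f-Pf)\le1/k,$$
where $\nu$ ranges over the probability measures on $\{R_k/A\le|x|\le AR_k\}$.

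The minimax theorem of Fan (1953) allows a supremum over a compact convex set to be exchanged with an infimum over a convex set, when the function is affine in each variable and continuous in the compact one. Here $\mathcal F_{R_k}$ is compact for locally uniform convergence, and continuity in $f$ follows from dominated convergence. Hence some $\mu_k$ on the annulus satisfies $\mu_k(f-Pf)\le2/k$ for all $f\in\mathcal F_{R_k}$. Replacing $f$ by $1-f$ gives $|\mu_k(f)-\mu_kP(f)|\le2/k$.

The laws of $X_0/R_k$ lie on a fixed compact annulus, so they converge along a subsequence to some $\mu$. Bounded Lipschitz functions determine weak convergence, so the laws of $X_1/R_k$ have the same limit. ∎

The next step is where the form of (3) matters. The number of cells of relative diameter $\epsilon$ needed to cover the annulus $\{R/A\le|x|\le AR\}$ does not depend on $R$.

**Proposition 4.** Assume (A1), and suppose (E) fails. Then for every $\delta>0$ there is a $\delta$-roundoff $h$, with $|h(x)-x|=o(|x|)$ at infinity, such that $P_h$ is not geometrically ergodic.

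**Proof.** Use the notation of Lemma 3, and put $s=\operatorname{dist}(0,S)$. Fix $\epsilon\in(0,1)$. Partition $\mathbf R^d$ into congruent cubes of diameter at most $\epsilon s/2$, translating the grid so that the boundaries are $\mu$-null. Let $B_1,\dots,B_m$ be the cubes of positive $\mu$-mass. Any two points $x,y$ of the same $B_i$ satisfy $|x|\ge s/2$ and $|x-y|\le\epsilon|x|$.

Put $D_k=\bigcup_iR_kB_i$. By Lemma 3, $\mu_kP(D_k^c)\to0$ and $\mu_k(R_kB_i)\to\mu(B_i)>0$. So for large $k$ and every $i\le m$,
$$\inf_{z\in R_kB_i}P(z,D_k^c)\le\frac{\mu_kP(D_k^c)}{\mu_k(R_kB_i)}<\epsilon.$$
Choose $z_i\in R_kB_i$ with $P(z_i,D_k^c)<\epsilon$, and let $h$ map all of $R_kB_i$ to $z_i$. On $D_k$ the relative error of $h$ is at most $\epsilon$. Also $P_h(z,F)>1-\epsilon$ for each $z$ in $F=\{z_1,\dots,z_m\}$.

The set $D_k$ is bounded, and it can be placed outside any given ball by increasing $k$. Assuming $\delta<1$, carry out the construction with $\epsilon=\delta/j$ for $j=1,2,\dots$, on disjoint sets tending to infinity. Let $h$ be the identity elsewhere, and apply Lemma 2. ∎

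When (E) holds, the functions which it provides on different annuli can be joined together.

**Proposition 5.** Assume (T), (A2), and (E). Then there is a locally Lipschitz $V$ with $U\le V\le2U$ which satisfies (4) and (5).

**Proof.** For integers $j$ and $u>0$, let $\chi_j(u)=u\,(1-|\log u-j|)^+$. Then $\sum_j\chi_j(u)=u$. Each $\chi_j$ is $2$-Lipschitz, and at most two of them are nonzero at any point. Hence

$$\sum_j|\chi_j(u)-\chi_j(v)|\le8|u-v|. \tag{9}$$

Put $R_j=e^{j/\alpha}$. By (T), there is $A$ such that, for large $j$, the function $\chi_j(U)$ vanishes outside $\{R_j/A\le|x|\le AR_j\}$. By (E), there are $\gamma>0$, $j_0$, and $f_j\in\mathcal F_{R_j}$ for $j\ge j_0$, such that $Pf_j\le f_j-\gamma$ wherever $\chi_j(U)>0$. Define
$$V=U+\tfrac18\sum_{j\ge j_0}\chi_j(U)f_j.$$
Clearly $U\le V\le2U$. Also $|\nabla V|\le2|\nabla U|+\sum_{j\ge j_0}\chi_j(U)/R_j\le CU/\langle x\rangle$, which gives (5).

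Write $\Delta=U(y)-U(x)$. By (9),
$$V(y)-V(x)\le\Delta+|\Delta|+\tfrac18\sum_{j\ge j_0}\chi_j(U(x))\,(f_j(y)-f_j(x)).$$
Note that $\Delta+|\Delta|=2\Delta^+$. Integrate against $P(x,dy)$, and use Lemma 1 with $\epsilon=\gamma/32$. When $U(x)\ge e^{j_0}$, this gives
$$PV(x)-V(x)\le\tfrac{\gamma}{16}U(x)+C-\tfrac\gamma8U(x)\le-\tfrac\gamma{32}V(x)+C.$$
On the remaining bounded set, $PV$ is bounded by Lemma 1. Thus (4) holds. ∎

Together, these results give the converse of the theorem of Breyer et al. (2001).

**Theorem 6.** Assume (T), (A1), and (A2). The following are equivalent.

(a) $P$ is robust.

(b) Some locally Lipschitz $V$ with $U\le V\le2U$ satisfies (4) and (5).

Both are equivalent to (E). When they hold, there are $\delta>0$, $C<\infty$, and $\rho<1$ such that, for every $\delta$-roundoff $h$, the kernel $P_h$ has a stationary distribution $\pi_h$ and
$$\|P_h^n(x,\cdot)-\pi_h\|\le CU(x)\rho^n.$$

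**Proof.** Proposition 4 shows that (a) implies (E), and Proposition 5 shows that (E) implies (b).

Assume (b). We follow Breyer et al. (2001). For $\delta\le1/2$, integrating (5) along the segment from $y$ to $h(y)$ gives $V(h(y))\le e^{2K\delta}V(y)$. Hence $P_hV\le e^{2K\delta}(\lambda V+b)$, which is a drift condition for small $\delta$.

Let $\nu$ be the uniform distribution on $B(0,1)$. By (A1), on each sublevel set of $V$ we have $P(x,\cdot)\ge\epsilon\nu$ for some $\epsilon>0$. There we also have $P_h(x,\cdot)\ge\epsilon\,\nu\circ h^{-1}$. Harris's theorem now gives the stated bound, and with it (a). ∎

## 4. A drift criterion for entropy contraction.

In this section, $P$ is a Markov kernel with stationary distribution $\pi$ on any space $\mathcal X$ with a countably generated $\sigma$-field. We say that $W:\mathcal X\to[1,\infty]$ *has an exponential moment* if $\pi(e^{sW})<\infty$ for some $s>0$. The smoothing condition is that, for some $\epsilon>0$ and some nonnegative kernel $G$,

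$$G(x,\cdot)\le P(x,\cdot),\qquad G(x,\mathcal X)\ge\epsilon,\qquad G(x,\cdot)\le e^{W(x)}\pi(\cdot),\qquad x\in\mathcal X. \tag{10}$$

Only a fraction $\epsilon$ of each step is constrained, so rejections and other singular moves are allowed.

**Theorem 7.** Suppose that $\|P^n(x,\cdot)-\pi\|\to0$ for $\pi$-a.e. $x$, and that (10) holds for a function $W$ with an exponential moment. Then $P$ contracts entropy if and only if (4) holds for some $V\ge W$ with an exponential moment.

The proof splits a power of $P$ into a kernel with a well-behaved density and a kernel of small mass. Such splittings are standard in the theory of quasi-compactness; see for example Wu (2004). The main point here is to obtain (6) with no additive constant.

**Proof.** Suppose first that $V\ge W$ satisfies (4), with $\pi(e^{sV})<\infty$. We ignore the $\pi$-null set where $V=\infty$. Put $\tau=1/200$ and $\beta=1-2\tau$.

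*Step 1: splitting a power of $P$.* Scaling $G$ down, we may assume that $G(x,\mathcal X)=\epsilon<1$ for all $x$. Put $\bar G=P-G$, and choose $l$ with $(1-\epsilon)^l\le\tau$. We have
$$P^l=\bar G^{\,l}+\sum_{j=0}^{l-1}\bar G^{\,j}GP^{l-1-j}.$$
Choose $m$ with $l\lambda^m/\tau\le s\tau$. Put $b'=b/(1-\lambda)$ and
$$D_x=\{z:V(z)\le(l/\tau)(\lambda^mV(x)+b')\}.$$
By (4) and Markov's inequality, $P^m\bar G^{\,j}(x,D_x^c)\le P^{m+j}(x,D_x^c)\le\tau/l$. Therefore the kernel
$$\Gamma(x,\cdot)=\sum_{j=0}^{l-1}\int_{D_x}P^m\bar G^{\,j}(x,dz)\,GP^{l-1-j}(z,\cdot)$$
satisfies $\Gamma\le P^{m+l}$ and $\Gamma(x,\mathcal X)\ge\beta$. Scale it down so that $\Gamma(x,\mathcal X)=\beta$.

Stationarity gives $GP^i(z,\cdot)\le e^{V(z)}\pi$ for every $i$. Hence
$$\Gamma(x,\cdot)\le w(x)\pi,\qquad\text{where } w=l\exp(s\tau V+lb'/\tau).$$
Note that $C_w:=\pi\big((1+w)^{1/\tau}\big)$ is finite.

Let $g_n(x,y)\le w(x)$ be a jointly measurable density of $\Gamma P^n(x,dy)$ with respect to $\pi$. Since $\Gamma(x,\cdot)\ll\pi$, ergodicity gives $g_n(x,\cdot)\to\beta$ in $L^1(\pi)$. Since $w\in L^2(\pi)$, dominated convergence then gives
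$$\omega_n:=\iint(g_n(x,y)-\beta)^2\,\pi(dx)\,\pi(dy)\to0.$$
With $N=m+l+n$, we may write $P^N=\Gamma P^n+\Theta$. Here $\Theta$ is a nonnegative kernel with $\Theta(x,\mathcal X)=2\tau$ and $\pi\Theta\le\pi$.

*Step 2: a substitute for entropy.* Let
$$\phi(t)=(1+t)\log(1+t)-t,\qquad\Psi(t)=|t|\log(1+|t|).$$
For $t\ge0$ we have $\phi(t)=\int_0^t\log(1+r)\,dr$, which lies between $\Psi(t)/2$ and $\Psi(t)$. On $[-1,0]$, both functions lie between $t^2/2$ and $t^2$. So if $\mu=(1+u)\pi$ is a probability measure, then $H(\mu|\pi)=\pi(\phi(u))$ satisfies

$$\tfrac12\,\pi(\Psi(u))\le H(\mu|\pi)\le2\,\pi(\Psi(u)). \tag{11}$$

The function $\Psi$ is convex, with $\Psi(t)\le t^2$ and $\Psi(4t)\le16\Psi(t)$. In particular, $\Psi(t_1+\dots+t_4)\le4\sum_i\Psi(t_i)$. Finally, Young's inequality for $\phi$ gives

$$tr\le\Psi(t)+e^r-1,\qquad t,r\ge0. \tag{12}$$

*Step 3: contraction.* Let $\mu=(1+u)\pi$, with $J:=\pi(\Psi(u))<\infty$. For $M\ge1$, put
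$$u_2=u\mathbf 1_{\{u>M\}},\qquad u_1=u-u_2,\qquad q=\pi(u_2)=-\pi(u_1),\qquad\ell=\log(1+M).$$
Since $u\ge-1$ and $\pi(u)=0$, we have
$$q\le1,\qquad q\le J/\ell,\qquad\pi(u_1^2)\le MJ/\ell.$$
Write $\Theta^*u$ for the $\pi$-density of the signed measure $(u\pi)\Theta$. The density of $\mu P^N$ is $1+v_1+v_2+v_3+v_4$, where
$$v_1=\Theta^*u,\qquad v_2=\int(g_n(x,\cdot)-\beta)\,u_1(x)\,\pi(dx),$$
$$v_3=-\beta q,\qquad v_4=\int g_n(x,\cdot)\,u_2(x)\,\pi(dx).$$

The operator $\Theta^*$ is positive, with $\Theta^*1\le1$. Since $\Psi(0)=0$, Jensen's inequality gives
$$\pi(\Psi(v_1))\le\pi(\Theta^*\Psi(u))=2\tau J.$$
Using $\Psi(t)\le t^2$ and the Cauchy–Schwarz inequality,
$$\pi(\Psi(v_2))\le\omega_nMJ/\ell,\qquad\pi(\Psi(v_3))\le q^2\le J/\ell.$$
For $v_4$ we may assume $q>0$. Apply Jensen's inequality to the probability measure $u_2\pi/q$, and then (12) with $r=\tau^{-1}\log(1+qw)$. This gives
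$$\begin{aligned}\pi(\Psi(v_4))&\le\iint g_n(x,y)\log(1+q\,g_n(x,y))\,u_2(x)\,\pi(dx)\,\pi(dy)\\&\le\pi\big(u_2\log(1+qw)\big)\\&\le\tau J+\pi\big((1+qw)^{1/\tau}-1\big)\\&\le\tau J+qC_w.\end{aligned}$$
The last line holds because $(1+qw)^{1/\tau}-1$ is convex in $q\in[0,1]$ and vanishes at $q=0$.

Adding the four bounds and using (11) twice, we obtain
$$H(\mu P^N|\pi)\le16\Big(3\tau+\frac{1+C_w+M\omega_n}{\log(1+M)}\Big)H(\mu|\pi).$$
Now $48\tau<1/4$, and $C_w$ depends on neither $M$ nor $n$. Choosing first $M$ and then $n$ large proves (6).

*The converse.* Suppose $P$ contracts entropy. Choose $n$ such that $H(\mu P^n|\pi)\le\frac14H(\mu|\pi)$ for all $\mu$, and choose $t>0$ with $\pi(e^{2W/t})\le2$. Let $\mathcal K$ be the set of $f\ge0$ with $\pi(e^{f/t})\le2$. For $f\in\mathcal K$, define
$$\mathcal Tf=W+2(P^nf-t\log2)^+.$$

We claim that $\mathcal Tf\in\mathcal K$. Put $F=4(P^nf/t-\log2)$. Applying (8) to $\mu P^n$ and $f/t$ shows that $\mu(F)\le H(\mu|\pi)$ for all $\mu$. Taking $\mu\propto e^{F\wedge j}\pi$ gives $\pi(e^{F\wedge j})\le1$ for every $j$. Hence $\pi(e^{F^+})\le2$. Since $\mathcal Tf/t$ is the average of $2W/t$ and $F^+$, the claim follows by convexity.

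The map $\mathcal T$ is monotone, so its iterates starting from $0$ increase to a limit $V_0\in\mathcal K$. By monotone convergence, $V_0=\mathcal TV_0$. Thus $V_0\ge W$ and $2P^nV_0\le V_0+2t\log2$. The function $V=\sum_{j=0}^{n-1}2^{j/n}P^jV_0$ therefore satisfies $V\ge W$ and
$$PV=2^{-1/n}(V-V_0+2P^nV_0)\le2^{-1/n}V+2t\log2$$
wherever $V$ is finite. Elsewhere (4) is trivial. By Jensen's inequality each $P^jV_0$ lies in $\mathcal K$, so $V$ has an exponential moment. ∎

## 5. Connection between robustness and entropy contraction.

We return to the setting of Section 2. Let $\sigma_x$ be the uniform distribution on $B(x,1)$. Under (T), as $|x|\to\infty$,

$$\sigma_x(U)=(1+o(1))\,U(x),\qquad H(\sigma_x|\pi)=(1+o(1))\,U(x). \tag{13}$$

Slow movement towards the centre is a known obstruction to entropy decay; Monmarché and Wang (2026) use it for piecewise deterministic samplers. The next lemma shows that, under (A3), this obstruction is present whenever rounding can trap the chain.

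**Lemma 8.** Assume (T) and (A3), and suppose (E) fails. Then there are $c_0>0$ and points $x_k$ with $|x_k|\to\infty$ such that, for every $n$,
$$\liminf_{k\to\infty}\ \sigma_{x_k}P^n(U)/U(x_k)\ge c_0.$$

**Proof.** Use the notation of Lemma 3, and let $f_k(x)=\min\{1,\operatorname{dist}(x/R_k,S)\}$. Then $\mu_k(Pf_k)\to0$. Since $Pf_k\ge(\inf a)\,Qf_k$, we also have $\mu_k(Qf_k)\to0$. We claim that, for any sequence $y_k$,

$$f_k(y_k)\to0\quad\text{implies}\quad Pf_k(y_k)\to0. \tag{14}$$

It suffices to prove this along subsequences for which $y_k/R_k$ converges to some $z\in S$. For each $r>0$, the $\mu_k$-mass of $B(R_kz,rR_k)$ has a positive lower limit. So the infimum of $Qf_k$ over this ball tends to zero. Letting $r\to0$ slowly, we find points $y_k'$ with $y_k'/R_k\to z$ and $Qf_k(y_k')\to0$. By (A3), $Qf_k(y_k)\to0$ as well. Since $Pf_k\le Qf_k+f_k$, this proves (14).

Next, let $\nu_k$ be probability measures with $\nu_k(f_k)\to0$. Choose $r_k\to0$ with $\nu_k(f_k>r_k)\to0$. By (14), the supremum of $Pf_k$ over $\{f_k\le r_k\}$ tends to zero. Hence $\nu_kP(f_k)\to0$.

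Finally, fix $z\in S$ and let $x_k=R_kz$. By induction, $\sigma_{x_k}P^n(f_k)\to0$ for every $n$. So $\sigma_{x_k}P^n$ gives mass tending to one to the set $\{|y|\ge R_k\operatorname{dist}(0,S)/2\}$. By (T), on this set $U\ge c_0U(x_k)$, with $c_0>0$ independent of $n$ and $k$. ∎

We can now prove our main result.

**Theorem 9.** Assume (T), (A1), and (A2), and consider the following statements.

(a) $P$ is robust.

(b) Some locally Lipschitz $V$ with $U\le V\le2U$ satisfies (4) and (5).

(c) For some $n$, $\ \limsup_{|x|\to\infty}P^nU(x)/U(x)<1$.

(d) $P$ contracts entropy.

Then (a) and (b) are equivalent, and they imply (c) and (d). If (A3) also holds, then all four are equivalent.

**Proof.** The equivalence of (a) and (b) is Theorem 6. Given (b), we have $P^nU\le2\lambda^nU+b/(1-\lambda)$, which implies (c).

To deduce (d) from (b), we check the hypotheses of Theorem 7. Ergodicity follows from (a), with $h$ the identity. Fix $\lambda<\lambda_1<\lambda_2<1$. For large $x$ we have $PV(x)\le\lambda_1V(x)$, and we let $G(x,\cdot)$ be the restriction of $P(x,\cdot)$ to $\{y:V(y)\le\lambda_2V(x)\}$. By Markov's inequality, its mass is at least $1-\lambda_1/\lambda_2$.

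For large $x$, every $y$ in this set satisfies $|y-x|\ge1$ by (5), and $\langle y\rangle\le C\langle x\rangle$ by (T). So (A2) gives
$$G(x,\cdot)\le C\langle x\rangle^{2\kappa}e^{U(x)}\pi\le e^{C'V(x)}\pi$$
for some $C'\ge1$. For $x$ in the remaining bounded set, (A1) allows us to take for $G(x,\cdot)$ a small fixed multiple of $\pi(\cdot\cap B(0,1))$. Thus (10) holds with $W=C'V$. This function satisfies a drift condition (4), and it has an exponential moment because $V\le2U$. Theorem 7 gives (d).

Now assume (A3), and suppose (a) fails. By Theorem 6, (E) fails, so Lemma 8 applies.

If (c) held, then $P^nU\le\lambda U+b$ for some $\lambda<1$ and $b<\infty$, since $P^nU$ is locally bounded by Lemma 1. Iterating and using (13), we would get $c_0\le\lambda^j$ for every $j$, which is false.

For (d), note that $\pi(e^{U/2})<\infty$. So (8), (13), and Lemma 8 give
$$\liminf_{k\to\infty}\frac{H(\sigma_{x_k}P^n|\pi)}{H(\sigma_{x_k}|\pi)}\ge\frac{c_0}2\qquad\text{for every } n.$$
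Iterating (6) would make these ratios uniformly as small as we please. Hence (d) fails too. ∎

For chains without rejections, a one-step contraction rate also says how much error can be tolerated.

**Proposition 10.** Assume (T) and (A1)–(A3), with $a\equiv1$. Suppose that $H(\mu P|\pi)\le\eta H(\mu|\pi)$ for all $\mu$, where $\eta<1$. Suppose also that $|x|\,|\nabla U(x)|\le KU(x)$ outside a ball, where $K\ge1$. Then $P_h$ is geometrically ergodic for every $\delta$-roundoff $h$ with $\delta<1-\eta^{1/K}$.

**Proof.** Apply (8) to $\sigma_xP$ and $sU$, with $s<1$ arbitrary. By (13), $\sigma_xP(U)\le(\eta+o(1))U(x)$ as $|x|\to\infty$. So $PU(x')\le(\eta+o(1))U(x)$ for some $x'\in B(x,1)$.

Along any sequence $|x|\to\infty$, couple $Y\sim P(x,\cdot)$ and $Y'\sim P(x',\cdot)$ as in (A3). By Lemma 1, $|Y|\le C|x|$ with probability tending to one. By (T), it follows that $(U(Y)-U(Y'))^+/U(x)\to0$ in probability. This ratio is at most $1+(U(Y)-U(x))^+/U(x)$, so by Lemma 1 its mean also tends to zero. Hence $PU(x)\le(\eta+o(1))U(x)$.

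Integrating the gradient bound gives $U(h(y))\le(1-\delta)^{-K}U(y)+C$. Since $(1-\delta)^{-K}\eta<1$, the kernel $P_h$ satisfies (4) with $V=U$. Harris's theorem applies as in Theorem 6. ∎

Let $\mathrm{fl}_N$ round each coordinate to a nearest number of the form $0$ or $\pm(1+j2^{-N})2^e$, with integers $0\le j<2^N$ and $e$. This is a $2^{-N-1}$-roundoff. Since $1-\eta^{1/K}\ge(1-\eta)/K$, it is enough in Proposition 10 to use
$$N\ge\log_2\frac K{1-\eta}$$
fractional bits.

The proposition is nearly sharp. For the Gaussian autoregression $X_{n+1}=rX_n+\sqrt{1-r^2}\,\xi_n$ with $0<r<1$, we have $\eta=r^2$ and $K=2$, so every $\delta<1-r$ is tolerated. On the other hand, $h(x)=x/r$ has $\delta=(1-r)/r$, and it turns the chain into a random walk.

## 6. Examples.

Throughout this section the target satisfies (T).

**Example 1.** Consider a Metropolis–Hastings algorithm whose proposal density $q$ is bounded, and is bounded away from zero on bounded sets. Then
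$$p(x,y)=\min\{q(x,y),\ q(y,x)\pi(y)/\pi(x)\},$$
so (A1) and (A2) hold. Theorem 6 therefore applies to all such algorithms.

Suppose further that $\inf a>0$, and that the proposal is $F(x)+\xi$, where $F$ is Lipschitz and the law of $\xi$ is fixed. The measure $Q(x,\cdot)$ is at most a constant times the proposal law. So the laws of $Y-F(x)$, for $Y\sim Q(x,\cdot)$, form a tight family, and (A3) follows. Such an algorithm is thus robust if and only if it contracts entropy.

Random walk Metropolis is the case $F(x)=x$. With $z_k=(2^k,\dots,2^k)$ and $h=\mathrm{fl}_N$, we have $P_h(z_k,\{z_k\})\to1$. By Lemma 2, it is not robust.

**Example 2.** By (T), for every line $\Lambda$, every $z\in\Lambda$, and every $s>0$,

$$\int_\Lambda e^{-U}\ge c\langle z\rangle^{-\alpha}e^{-U(z)},\qquad\int_\Lambda e^{-sU}\le C_s. \tag{15}$$

For the first bound, note that $U$ changes by at most a constant within distance $\langle z\rangle^{-\alpha}$ of $z$.

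The deterministic-scan Gibbs sampler has
$$p(x,y)=\prod_{i=1}^d\frac{e^{-U(z_i)}}{\int_{\Lambda_i}e^{-U}},\qquad z_i=(y_1,\dots,y_i,x_{i+1},\dots,x_d),$$
where $\Lambda_i$ is the line through $z_{i-1}$ in the $i$th coordinate direction. The second bound in (15) gives (A1). Using the first at $z_{i-1}$, the product telescopes and gives (A2).

The hit-and-run algorithm samples from $\pi$ along a uniformly random line through the current point. It has $p(x,y)=c_d|x-y|^{1-d}e^{-U(y)}/\int_\Lambda e^{-U}$, where $\Lambda$ is the line through $x$ and $y$. Again (15) gives (A1) and (A2).

In fact, *hit-and-run is robust and contracts entropy for every target satisfying (T)*. To see this, choose $\theta>0$ such that $U\le U(x)/2$ on $B(0,\theta|x|)$ for all large $x$. The random line meets this ball with probability at least some $c_1>0$. Given any such line, (15) bounds the probability that the next state has $U>\frac34U(x)$ by
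$$C\langle x\rangle^\alpha e^{U(x)/2}e^{-5U(x)/8}\int_\Lambda e^{-U/6},$$
which tends to zero uniformly in the line. Together with Lemma 1, this gives $PU\le(1-c_1/4+o(1))U$. So statement (b) of Theorem 9 holds with $V=U$.

**Example 3.** The continuity in (A3) cannot simply be dropped. Let $\pi$ be standard Gaussian, and let $x_k=(2^k,0,\dots,0)$ for $k\ge2$. Put $P(x_k,\cdot)=(1-1/k)\sigma_{x_k}+\pi/k$, and put $P(x,\cdot)=\pi$ at all other points.

Then (A1) and (A2) hold, and $a\equiv1$. Also $P^2(x,\cdot)=\pi$ for every $x$, so (c) and (d) hold. But rounding $B(x_k,1)$ to $x_k$ for all large $k$ destroys geometric ergodicity, by Lemma 2.

## 7. Robustness and the logarithmic Sobolev inequality.

In this section we do not assume (T). We assume instead that $\pi\propto e^{-U}$ is a probability density, that $U$ is $C^2$, and that its Hessian has operator norm at most $L$. Jensen's inequality gives $\pi(B(x,1))\ge ce^{-U(x)}$. Hence $U\to\infty$ at infinity, and we may normalise so that $U\ge1$.

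The target satisfies a *logarithmic Sobolev inequality* if

$$H(\mu|\pi)\le C\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu \tag{16}$$

for all $\mu$ with a positive, locally Lipschitz density. The next lemma is essentially known. For related results see Cattiaux and Guillin (2017) and Chewi and Stromme (2024).

**Lemma 11.** The inequality (16) holds if and only if

$$\liminf_{|x|\to\infty}|\nabla U(x)|^2/U(x)>0. \tag{17}$$

In that case (T) holds with $\alpha=2$.

**Proof.** For $\mu=\mathcal N(x,I)$, the left side of (16) is $U(x)+O(1)$, and the integral on the right is at most $2|\nabla U(x)|^2+O(1)$. So (16) implies (17).

Given (17), we have $|\nabla\sqrt U|>c$ outside some ball $B(0,r)$. A minimiser $z$ of $\sqrt{U(z)}+c|z-x|$ has $|\nabla\sqrt U(z)|\le c$, so it lies in that ball. Hence $\sqrt{U(x)}\ge c(|x|-r)$. With the Hessian bound, this gives (T) with $\alpha=2$.

It follows that $\frac12|\nabla U|^2-\Delta U\ge c|x|^2$ for large $x$. By Cattiaux et al. (2010, Corollary 2.1), this inequality and a lower bound on the Hessian imply (16). ∎

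We consider two families of algorithms.

**(I)** Metropolis-adjusted Hamiltonian Monte Carlo, with a fresh standard Gaussian momentum at each iteration and $J$ leapfrog steps of size $\epsilon$. We require $LT^2\le1/2$, where $T=J\epsilon$. The case $J=1$ is the Metropolis-adjusted Langevin algorithm.

**(II)** The deterministic-scan Gibbs sampler, when $\partial_i^2U\ge m>0$ for every $i$. The function $U$ need not be convex.

**Lemma 12.** In both cases (A1) and (A2) hold, and there is a map $F$ such that

$$\sup_x\int|y-F(x)|^2p(x,y)\,dy<\infty, \tag{18}$$

$$|F(x)-x|\le C|\nabla U(x)|,\qquad U(F(x))\le U(x)-c|\nabla U(x)|^2. \tag{19}$$

**Proof.** (I) With initial position $x$ and momentum $\xi$, the leapfrog positions are
$$x^{(j)}=x+j\epsilon\xi-\epsilon^2\Big(\tfrac j2\nabla U(x)+\sum_{i=1}^{j-1}(j-i)\nabla U(x^{(i)})\Big).$$
The gradient terms have total weight $(j\epsilon)^2/2$. This is at most $t:=T^2/2$, and $Lt\le1/4$.

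It follows that changing $\xi$ to $\xi'$ moves each $x^{(j)}$ by at most $\frac43T|\xi-\xi'|$. Therefore $\xi\mapsto x^{(J)}-T\xi$ is $T/3$-Lipschitz. So $\xi\mapsto x^{(J)}$ is a $C^1$ diffeomorphism of $\mathbf R^d$, and it is bi-Lipschitz uniformly in $x$. Since the acceptance probability is continuous and positive, $p$ is continuous, positive, and bounded. This gives (A1), and by detailed balance also (A2).

Let $F(x)$ be the value of $x^{(J)}$ when $\xi=0$. The Lipschitz bound in $\xi$ gives (18). For $\xi=0$, the displayed formula gives $\max_j|x^{(j)}-x|\le\frac43t|\nabla U(x)|$, and then
$$|F(x)-x+t\nabla U(x)|\le\tfrac13t|\nabla U(x)|.$$
By Taylor's theorem, $U(F(x))-U(x)\le(-\frac23+\frac29)\,t|\nabla U(x)|^2$. This proves (19).

(II) Let $\hat x_i$ minimise $U$ over the $i$th coordinate. It is an $L/m$-Lipschitz function of the other coordinates. The conditional density of $x_i$ lies between
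$$c\,e^{-L(x_i-\hat x_i)^2/2}\qquad\text{and}\qquad C\,e^{-m(x_i-\hat x_i)^2/2}.$$
The lower bound gives (A1). The upper bound gives (A2), because $p(x,y)\pi(x)/\pi(y)$ is the transition density from $y$ to $x$ of the sampler with the reverse scan order.

Let $x^{(0)}=x$, let $x^{(i)}$ be obtained from $x^{(i-1)}$ by minimising $U$ over coordinate $i$, and put $F(x)=x^{(d)}$. The upper bound above and the Lipschitz property give (18), by induction over the coordinates.

We have $|x^{(i)}-x^{(i-1)}|\le|\nabla U(x^{(i-1)})|/m$. Each step thus multiplies $|\nabla U|$ by at most $1+L/m$, and the first part of (19) follows. The steps are orthogonal, so $U(x)-U(F(x))\ge\frac m2|F(x)-x|^2$. Finally, $\partial_iU(x^{(i)})=0$ gives $|\partial_iU(x)|\le L|F(x)-x|$. These two inequalities give the second part of (19). ∎

**Theorem 13.** Let $U$ be $C^2$ with bounded Hessian, and let $P$ be of type (I) or (II). In case (I), assume that $\inf a>0$, as holds whenever $P$ is geometrically ergodic. Then the following are equivalent.

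(i) $P$ is robust.

(ii) $P$ contracts entropy.

(iii) $\pi$ satisfies a logarithmic Sobolev inequality.

If they fail, then there is a nonzero multiple $A$ of an orthogonal matrix such that, for every precision $N$, the roundoff $h=A^{-1}\circ\mathrm{fl}_N\circ A$ gives a chain which is not geometrically ergodic.

**Proof.** Assume (iii). By Lemma 11, (T) holds with $\alpha=2$, and $|\nabla U|^2\ge cU$ outside a ball. Expand $U(y)$ about $F(x)$, and use (18) and (19). This gives
$$PU(x)-U(x)\le-c\,a(x)|\nabla U(x)|^2+C\langle x\rangle.$$
So $V=U$ satisfies (4) and (5), and Theorem 9 gives (i) and (ii).

Now suppose (iii) fails. By Lemma 11, there are points $x_k$ tending to infinity such that $|\nabla U(x_k)|=o(r_k)$, where $r_k=\sqrt{U(x_k)}\to\infty$. By (18) and (19), the chain $(X_n)$ satisfies

$$\mathbf E_x|X_1-x|\le C(1+|\nabla U(x)|). \tag{20}$$

Start the chain from $\sigma_{x_k}$, and fix $n$. Since $\nabla U$ is Lipschitz, (20) and induction give $\mathbf E|X_n-x_k|=o(r_k)$. So there are balls $B_k$ about $x_k$, of radius $o(r_k)$, with $\sigma_{x_k}P^n(B_k)\to1$.

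On $B_k$ we have $U=(1+o(1))r_k^2$. Hence $\log(1/\pi(B_k))\ge(1+o(1))r_k^2$. Applying (8) with $f=\mathbf 1_{B_k}\log(1/\pi(B_k))$, for which $\pi(e^f)\le2$, gives
$$H(\sigma_{x_k}P^n|\pi)\ge(1+o(1))\,r_k^2.$$
But $H(\sigma_{x_k}|\pi)=r_k^2+O(1)$. Since $n$ was arbitrary, (ii) fails.

It remains to construct $A$. Write $x_k=2^{e_k}v_k$, with $e_k$ an integer and $1\le|v_k|<2$. Pass to a subsequence along which $v_k\to v$, and put $z_k=2^{e_k}v$. Then $|z_k-x_k|=o(|z_k|)$. Since $r_k\le C\langle x_k\rangle$, it follows that $|\nabla U(z_k)|=o(|z_k|)$.

Choose a multiple $A$ of an orthogonal matrix with $Av=(1,\dots,1)$. For every $N$, the map $h=A^{-1}\circ\mathrm{fl}_N\circ A$ is a $2^{-N-1}$-roundoff. Every coordinate of $Az_k$ equals $2^{e_k}$. So $h$ maps the ball $B(z_k,c_N|z_k|)$ to $z_k$, for some $c_N>0$ independent of $k$.

By (20) and Markov's inequality, $P_h(z_k,\{z_k\})\to1$. Lemma 2 shows that $P_h$ is not geometrically ergodic. Since this holds for every $N$, (i) fails as well. ∎
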